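# Sharp Penalty Thresholds for Multiscale Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiscale generalized linear model of Kolaczyk and Nowak estimates a natural parameter function by a piecewise polynomial on a recursive dyadic partition, chosen by maximum likelihood with a charge of $2\lambda$ per piece. Their risk bound takes $\lambda$ of order $\log n$ and misses the minimax rate by a logarithmic factor. We locate the exact level at which the penalty begins to work. Fix a natural exponential family with known dispersion, a polynomial order $D$, and a compact range of parameters interior to the natural parameter space. There is then a constant $\lambda_c$ such that every fixed $\lambda>\lambda_c$ gives the minimax rate $n^{-2\alpha/(2\alpha+1)}$, in average squared Hellinger loss, over Besov balls with $(1/p-1/2)_+<\alpha<D$. Every $\lambda<\lambda_c$ is inconsistent for some constant function. As the minimum number of observations per piece grows, $\lambda_c$ tends to its Gaussian value, which depends only on $D$. That value lies strictly below the one suggested by Kraft's inequality, and it can be enclosed to any accuracy by finite tests. The boundary case $\lambda=\lambda_c$ is treated for Gaussian data only.

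**Key words:** Besov space, dyadic CART, exponential family, minimal penalty, minimax, phase transition.

## 1 Introduction

Recursive partitioning is a natural tool for estimating inhomogeneous curves from counts or proportions. Kolaczyk and Nowak (2005) fit a generalized linear model (GLM) on each dyadic interval and prune the resulting tree by penalized likelihood, at a total cost of $O(n)$ GLM fits. Their main theorem concerns bounded functions of Besov smoothness $\alpha$. For polynomials of order $D$ and penalty parameter $\lambda=(1+D/2)\log n$, it bounds the risk by a multiple of $(\log^2 n/n)^{2\alpha/(2\alpha+1)}$. Searching all partitions into intervals replaces $\log^2 n$ by $\log n$.

In this paper we ask which values of $\lambda$ make the dyadic estimator optimal. Under the same boundedness assumption, with the range interior to the natural parameter space, we show that there is a critical constant $\lambda_c$. For $\lambda$ bounded away from $\lambda_c$ from above, and at most $n$, the worst-case risk has exact order $(\lambda/n)^{2\alpha/(2\alpha+1)}$. Below $\lambda_c$ it does not tend to zero. Thus every constant penalty, except possibly $\lambda_c$ itself, is either minimax or inconsistent. The result applies to the estimator as it is defined, with no quantization of the coefficients and no bound imposed on the fit.

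Earlier work falls into two groups. The first concerns rates. Brown *et al.* (2010) reach the optimal rate in exponential families by variance stabilization and block thresholding, under extra smoothness that includes $\alpha>1/p$. Baraud and Chen (2020) and Chen (2022) allow misspecification and lose a logarithm. Li *et al.* (2025) determine the minimax rate under a known, bounded, star-shaped constraint. For dyadic partitions, Donoho (1997) uses a logarithmic penalty in Gaussian regression, and Akakpo (2012) obtains rates without logarithms in density estimation. That a sufficiently large constant penalty should work here is therefore to be expected.

The second group concerns minimal penalties (Birgé and Massart 2007; Sorba 2017; see Arlot 2019 for a survey). Its sufficient conditions come from summing over all models, that is, from Kraft's inequality. For dyadic partitions we know of no matching necessary and sufficient conditions, even with Gaussian noise. Our contribution is to supply them for every natural exponential family, and to show that summing over models does not find the threshold.

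Section 2 defines the estimator and its critical penalty. Section 3 states the results, and Section 4 applies them to information criteria and to count data. Section 5 contains closing remarks. Proofs are in the appendix.

## 2 Multiscale Generalized Linear Models.

Let $n$ be a power of two, and let $y_1,\ldots,y_n$ be independent with densities

$$p_{\theta_i}(y)=\exp\left\{\frac{y\theta_i-b(\theta_i)}{\tau}+c(y,\tau)\right\}. \tag{1}$$

The family is nondegenerate, $\tau$ is known, and $\Theta$ denotes the interior of the natural parameter space. The $\theta_i$ lie in a compact interval $K\subset\Theta$ of positive length. When they come from a function $f:[0,1]\to K$, they are the averages $\theta_i=n\int_{(i-1)/n}^{i/n}f$.

### 2.1 *The Estimator.*

Fix an order $D\ge1$ and a minimum piece size $m$, also a power of two. A *dyadic interval* is a block of at least $m$ indices obtained from $\{1,\ldots,n\}$ by repeated halving. It has *height* $j$ if it contains $2^jm$ indices. For a partition $\mathcal P$ into dyadic intervals, $PP(\mathcal P;D)$ is the set of vectors that agree on each piece with a polynomial in $i$ of degree less than $D$.

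Write $\ell$ for the log-likelihood and $\ell_I$ for its part on $I$. These are $-\infty$ if a coordinate leaves $\Theta$. The estimator $(\hat{\mathcal P},\hat\theta)$ is any measurable pair that comes within 1 of the supremum of

$$\ell(\theta')-2\lambda\,\#\mathcal P,\qquad \theta'\in PP(\mathcal P;D). \tag{2}$$

The tolerance covers samples for which no maximizer exists. The choice $m=1$ gives the estimator $\hat\theta_{RDP}$ of Kolaczyk and Nowak.

### 2.2 *The Critical Penalty.*

Suppose for the moment that every $\theta_i$ equals $t$. Let $L_I=\sup_g\{\ell_I(g)-\ell_I(t)\}$ be the gain from fitting one polynomial $g$ on $I$. Put

$$V_I(\beta)=\max_{\mathcal P}\sum_{J\in\mathcal P}(L_J-\beta), \tag{3}$$

where $\mathcal P$ ranges over the dyadic partitions of $I$. If $I$ has children $I_l$ and $I_r$, then

$$V_I=\max\{L_I-\beta,\;V_{I_l}+V_{I_r}\}, \tag{4}$$

which is the pruning recursion. Define

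$$\lambda_c(t)=\inf\{\lambda: E_tV_I(2\lambda)\le0\text{ for intervals }I\text{ of every height}\},\qquad \lambda_c=\sup_{t\in K}\lambda_c(t). \tag{5}$$

In words, $2\lambda_c(t)$ is the supremum, over data-dependent partitions, of the ratio of expected overfit to expected number of pieces.

### 2.3 *The Gaussian Recursion.*

For Gaussian data with $m\ge D$, the gain at the root and the gains from the individual splits come from orthogonal subspaces. They are therefore independent copies of $G=\chi^2_D/2$. At height $h$, the variable $V_I(\beta)$ has the law of $V_h^*(\beta)$, where

$$V_h^*=Y_h+G-\beta,\qquad Y_0=0,\qquad Y_{h+1}\overset{d}{=}(Y_h+Y_h'+G-\beta)_+ . \tag{6}$$

The summands are independent, and $Y_h'$ is a copy of $Y_h$. Set

$$\lambda_*(D)=\inf\{\lambda:EV_h^*(2\lambda)\le0\text{ for all }h\},\qquad w_h(s,\beta)=Ee^{sV_h^*(\beta)},\qquad w_{-1}=0 .$$

For $s\ge0$, the function $w_h$ is nondecreasing in $h$ and is finite exactly when $s<1$.

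## 3 Properties of the Estimator.

### 3.1 *Location of the Threshold.*

For $\beta>D/2$, let $\Phi_D(\beta)=\beta-\frac D2-\frac D2\log(2\beta/D)$. This increasing function is the large deviation rate of $G$.

**Theorem 1**

*i. For every family, $K$ and $m$, we have $\lambda_*(D)\le\lambda_c<\infty$. Equality holds in the Gaussian family. For any fixed family and $K$, $\lambda_c\to\lambda_*(D)$ as $m\to\infty$.*

*ii. Write $w_h=w_h(s,2\lambda)$, with $s\in(0,1)$. Then*

- *$\lambda\ge\lambda_*(D)$ if and only if some $s$ satisfies $w_h\le1/2$ for all $h$;*
- *$\lambda<\lambda_*(D)$ if and only if $\inf_s w_h>1/2$ for some $h$;*
- *$\lambda>\lambda_*(D)$ if and only if $w_{h-1}<1/2$ and $w_h<1/4+w_{h-1}^2$ for some $s$ and some $h\ge0$.*

*iii. We have $2\lambda_*(D)>D/2$ and $\log2<\Phi_D(2\lambda_*(D))<\log4$.*

The last two tests in (ii) involve only finite-dimensional integrals, and together they enclose $\lambda_*(D)$ as closely as desired. The number of dyadic partitions with $d$ pieces grows like $4^d$, so summing over them leads to the condition $\Phi_D(2\lambda)>\log 4$. Part (iii) shows that this is strictly more than is needed.

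### 3.2 *Risk Properties.*

Let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, and define the risk

$$R_n=\frac1n\sum_{i=1}^nE\,H^2(p_{\theta_i},p_{\hat\theta_i}).$$

The sum dominates the squared Hellinger distance between the joint laws, which is the loss in the theorem of Kolaczyk and Nowak. Our lower bounds refer to the sum.

Let $\omega_D$ be the modulus of smoothness of order $D$. We write $\mathcal F$ for the set of $f:[0,1]\to K$ whose Besov seminorm $\|(2^{j\alpha}\omega_D(f,2^{-j})_p)_{j\ge0}\|_{\ell_q}$ is at most a given positive radius. Throughout,

$$0<p,q\le\infty,\qquad (1/p-1/2)_+<\alpha<D .$$

**Theorem 2** *Fix the family, $K$, $D$ and $m$.*

*i. If $\lambda_0>\lambda_c$, there is a constant $C$ such that, for all $n\ge m$, $\theta\in K^n$ and $\lambda\ge\lambda_0$,*

$$nR_n+\lambda\,E\#\hat{\mathcal P}\le C\min_{\mathcal P}\ \min_{\theta'\in PP(\mathcal P;D)}\left\{\|\theta-\theta'\|_2^2+\lambda\,\#\mathcal P\right\}. \tag{7}$$

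*ii. If $\lambda_0>\lambda_c$, then for all large $n$, uniformly in $\lambda_0\le\lambda\le n$,*

$$\sup_{f\in\mathcal F}R_n\asymp(\lambda/n)^{2\alpha/(2\alpha+1)} .$$

*iii. If $0\le\lambda_0<\lambda_c$, there are a constant function $f\in\mathcal F$ and $c>0$ such that $R_n\ge c$ for all large $n$ and all $0\le\lambda\le\lambda_0$.*

Three comments follow. First, $n^{-2\alpha/(2\alpha+1)}$ is the minimax rate over $\mathcal F$. The lower bound is the standard application of Assouad's lemma to $N\asymp n^{1/(2\alpha+1)}$ disjoint bumps of height $cN^{-\alpha}$ about the midpoint of $K$ (see Tsybakov 2009). Every fixed $\lambda>\lambda_c$ attains this rate without knowledge of the Besov parameters.

Second, with the original choice $\lambda=(1+D/2)\log n$ the exact order is $(\log n/n)^{2\alpha/(2\alpha+1)}$. One logarithm in the original bound comes from its proof, as its authors suspected, and the other from the penalty.

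Third, once $\hat\theta$ is clipped to $K$, the upper bounds also hold for squared error, for Kullback–Leibler divergence, and for the losses in Corollary 1 of Kolaczyk and Nowak. Clipping does not increase $H^2$, and these losses are all comparable on $K\times K$.

A slowly growing minimum piece size makes the threshold the same in every family.

**Corollary 1** *Fix any family, $K$, $D$ and $\lambda\ge0$, and let $m=m_n\to\infty$ with $m_n=n^{o(1)}$. If $\lambda>\lambda_*(D)$, then $\sup_{\mathcal F}R_n=O(n^{-2\alpha/(2\alpha+1)})$. If $\lambda<\lambda_*(D)$, then $R_n\ge n^{-o(1)}$ for every constant $f\in\mathcal F$.*

For Gaussian data we can also describe what happens at the threshold and just below it.

**Theorem 3** *In the Gaussian family, with $m$ fixed, the choice $\lambda=\lambda_*(D)$ gives*

$$\sup_{\mathcal F}R_n=O\left(n^{-2\alpha/(2\alpha+1)}\log^2n\right).$$

*Moreover, there are $c,C>0$ such that, for all small $\varepsilon>0$, the choice $\lambda=\lambda_*(D)-\varepsilon$ gives*

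$$\limsup_{n\to\infty}\ \sup_{\mathcal F}R_n\le Ce^{-c/\sqrt\varepsilon}.$$

Thus the Gaussian estimator with a fixed penalty is uniformly consistent over $\mathcal F$ if and only if $\lambda\ge\lambda_*(D)$. Below the threshold its limiting risk is positive, but vanishes faster than any power of $\varepsilon$.

## 4 Applications.

### 4.1 *Numerical Values and Akaike's Criterion.*

Theorem 1(iii) gives

$$0.92<\lambda_*(1)<1.37,\qquad 1.33<\lambda_*(2)<1.85,\qquad 1.71<\lambda_*(3)<2.28 .$$

For piecewise linear fits the next test is also explicit, since

$$w_0=\frac{e^{-s\beta}}{1-s},\qquad w_1=w_0\left(1+\frac{s\,e^{-\beta}}{1-s}\right).$$

At $\beta=2.8$ the minimum of $w_1$ is about $0.508$. At $\beta=3.26$ and $s=0.64$ we have $w_1<0.3685<1/4+w_0^2$. Hence

$$1.40<\lambda_*(2)<1.63 .$$

For comparison, the Gaussian condition of Birgé and Massart (2007), with weight $\log4$ per piece, is $4\lambda>D+2\sqrt{D\log4}+2\log4$. For $D=2$ this requires $\lambda$ above $2.02$. The value $(1+D/2)\log n$ is about $11.1$ when $n=256$.

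Akaike's criterion corresponds to $2\lambda=D$, and $\Phi_D(D)=D(1-\log2)/2$. For $D\le4$ it is therefore inconsistent in every family and for every fixed $m$. For $D\ge10$ it attains the minimax rate in the Gaussian family, and in every family when $m$ grows as in Corollary 1.

### 4.2 *Counts and Proportions.*

For piecewise constant fits, one penalty serves all families even when $m=1$. Inequality (9) below, applied to the sum of the observations in $I$, gives $Ee^{sL_I}\le2^s/(1-s)$. Condition (13) then yields $\lambda_c<2.2$.

For $D\ge3$ and fixed $m$ there is no such penalty. Take Poisson counts with mean $1/M$ on a dyadic interval of $M$ points. With probability $e^{-1}$ there is exactly one event. A quadratic log-intensity can concentrate on it, which gives $L_I=\log M$. Thus $\lambda_c(-\log M)\ge(\log M)/(2e)$, and sparse counts call for a larger penalty or larger pieces. Chardon *et al.* (2026) study a related failure of the chi-squared approximation in logistic regression.

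## 5 Discussion.

Definition (5) involves only expectations under constant signals, and inconsistency below it is easy to prove. The main step is the converse. We show that nonpositive expectations force an exponential tail, at a rate large enough to pass a test on trees of bounded depth. That test is stable under small perturbations, so it carries over from constant to varying signals.

Recursions like (6) occur in minimum-weight subtree problems (Aldous 1998), in the depinning model of Derrida and Retaux (2014), and in parking on trees (Aldous *et al.* 2023). The scale $e^{-c/\sqrt\varepsilon}$ in Theorem 3 is the one Derrida and Retaux predicted for their model. We prove only the upper bound. The use of a finite-size criterion is borrowed from percolation theory, and the second moment argument in Lemma 3 is of the kind used by Lyons (1989).

The dyadic constraint is essential. If all partitions into intervals are allowed, a long block will very probably contain an interval with gain above $6\lambda+1$. Isolating it gives a positive expected penalized gain. The proof of Theorem 2(iii) then shows that every fixed $\lambda$ is inconsistent.

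Three questions remain open. We have no closed form for $\lambda_*(D)$. We do not treat $\lambda=\lambda_c$ outside the Gaussian family. Finally, we do not know whether $\lambda_c$ equals $\lambda_*(D)$ once $m$ exceeds some finite value.

## 6 Appendix: Proofs.

Write $\rho(u)=\sum_i\min(u_i^2,1)$, and let $KL$ denote Kullback–Leibler divergence. We use three elementary facts.

First,

$$H^2(p_t,p_{t'})=2-2\exp\left[-\frac{b(t)+b(t')-2b\{(t+t')/2\}}{2\tau}\right].$$

This increases as $t'$ moves away from $t$, and $b''$ is positive and continuous. So, for $t$ in a compact subset of $\Theta$ and all $t'\in\Theta$,

$$KL(p_t,p_{t'})\ge H^2(p_t,p_{t'})\asymp\min\{(t-t')^2,1\}. \tag{8}$$

Second, if $y\sim p_t$ and $d=\sup_{t'}\log\{p_{t'}(y)/p_t(y)\}$, then

$$P(d>x)\le2e^{-x}. \tag{9}$$

Indeed, for $t'>t$ the events $\{\log(p_{t'}/p_t)>x\}$ are nested half-lines in $y$, each of probability at most $e^{-x}$. The same holds for $t'<t$.

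Third, a polynomial $g$ of order $D$ on $M$ consecutive integers satisfies

$$\max_i g_i^2\le\frac{C_D}M\sum_ig_i^2,\qquad |g_i-g_k|\le\frac{C_D|i-k|}M\max_l|g_l| . \tag{10}$$

For large $M$ this follows from Markov's inequality for polynomials, and for bounded $M$ it is trivial.

We also extend the notation of Section 2.2. Suppose the true parameter on $I$ is a polynomial $\bar\theta$ of order $D$, and let $\eta\ge0$. For $J\subset I$ put

$$L_J=\sup_u\{\ell_J(\bar\theta+u)-\ell_J(\bar\theta)+\eta\rho(u)\},$$

where $u$ ranges over polynomials of order $D$ on $J$. Define $V_I$ by (3). Let $V_I^{(h)}$ be the same maximum over partitions of depth at most $h$, with $V_I^{(-1)}=-\infty$. The *null case* is $\bar\theta\equiv t$ and $\eta=0$. Always $V_I\ge-\beta$, and variables attached to disjoint intervals are independent.

**Lemma 1** *Let $0<s<1$, and let $K'\subset\Theta$ be compact.*

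*(a) There are $\eta_0>0$ and $C$ such that $Ee^{sL_I}\le C$ for all $I$, all $\eta\le\eta_0$, and all $\bar\theta$ with values in $K'$.*

*(b) Fix $h\ge0$ and $\beta$. Consider any sequence along which $|I|\to\infty$, the height is at least $h$, $\eta\to0$, and $\bar\theta$ tends uniformly to a constant in $\Theta$. The value of $m$ may vary. Then $V_I^{(h)}\to V_h^*$ in law, and $Ee^{sV_I^{(h)}}\to w_h(s,\beta)$.*

**Proof:** Put $M=|I|$. We begin with a crude bound for $\eta=0$. The function $r_i(t)=\{p_t(y_i)/p_{\bar\theta_i}(y_i)\}^s$ is log-concave, so its total variation is at most twice its supremum. By (9), the measure $E|r_i'(t)|\,dt$ has mass at most $C_s$.

For each $i$, cut $\Theta$ into $O(M)$ pieces of mass at most $1/M$. Since $Er_i(t)\le1$, the supremum of $r_i$ over one piece has mean at most $1+1/M$. The $O(M^2)$ hyperplanes on which some $g_i$ equals one of its cut points divide the space of polynomials into $O(M^{2D})$ faces. On each face, every $g_i$ that lies in $\Theta$ stays in one piece. Summing over faces and using independence, we get

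$$Ee^{sL_I}\le C_sM^{2D}\qquad(\eta=0,\ \text{any }s<1).$$

Next we give a local bound. Let $\xi_i=\{y_i-b'(\bar\theta_i)\}/\tau$ and $\|u\|^2=\sum b''(\bar\theta_i)u_i^2/\tau$. Let $S$ be the supremum of $\langle u,\xi\rangle$ over polynomials with $\|u\|\le1$. We have

$$\ell_I(\bar\theta+u)-\ell_I(\bar\theta)=\langle u,\xi\rangle-\Lambda(u),\qquad \Lambda(u)=\log Ee^{\langle u,\xi\rangle}=KL(p_{\bar\theta},p_{\bar\theta+u}).$$

Fix $0<\varepsilon\le1/10$. By (10), there is $c=c(\varepsilon)>0$ such that $\|u\|^2\le16cM$ implies that $\bar\theta+u$ has values in $\Theta$ and that $\Lambda(u)$ lies between $(1\pm\varepsilon)\|u\|^2/2$. Take $\eta\le\varepsilon c/2$ so small that $\eta\rho\le\varepsilon\Lambda$, as (8) permits.

If $0<S^2\le cM$, the concave function $\langle u,\xi\rangle-(1-\varepsilon)\Lambda(u)$ vanishes at zero and is negative on $\|u\|=4S$. Its supremum is therefore attained inside that sphere. Using the maximizer of the quadratic approximation for the lower bound, we obtain

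$$(1-\varepsilon)\frac{S^2}2\le L_I\le\frac{S^2}{2(1-\varepsilon)^2}\qquad\text{when }S^2\le cM . \tag{11}$$

The case $S=0$ is immediate. An $\varepsilon$-net of the unit sphere and Chernoff's bound give

$$P(S>r)\le C_\varepsilon e^{-(1-3\varepsilon)r^2/2}\qquad(r^2\le cM).$$

Thus $P(L_I>x)\le C_\varepsilon e^{-(1-5\varepsilon)x}$ for $x\le cM/2$. For larger $x$ we have $\eta\rho\le\eta M\le\varepsilon x$ and $M\le2x/c$. The crude bound with exponent $1-\varepsilon$ then gives the same estimate. Taking $\varepsilon$ small proves (a).

For (b), inequality (11) shows that $L_J-S_J^2/2\to0$ in probability for each $J$ of depth at most $h$ in $I$. Rescale $I$ to $[0,1]$. By the Lindeberg theorem, the $S_J^2$ converge jointly to the squared norms of the projections of one white noise onto the polynomials on the intervals $J$. The orthogonal decomposition of Section 2.3 identifies the limit of $V_I^{(h)}$ as $V_h^*$.

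Finally, $e^{sV_I^{(h)}}$ is at most a fixed finite sum of products of independent variables $e^{s(L_J-\beta)}$. Part (a), applied with a larger $s$, gives uniform integrability. ∎

The next lemma is the finite-size criterion.

**Lemma 2** *Fix $s>0$, $h\ge0$ and $w<1/2$, and let $a=1/2-w$. Put*

$$v_I=Ee^{sV_I^{(h)}},\qquad e_I=Ee^{sV_I^{(h+1)}}-v_I,\qquad A_I=Ee^{sV_I}-v_I .$$

*Suppose that $v_I\le w$ and $e_I\le a^2$ at all heights $j\ge j_1$, and that $A_I\le a$ at height $j_1$. Then $Ee^{sV_I}\le1/2$ at all heights $j\ge j_1$.*

**Proof:** For $x\ge x'$ we have $\max(z,x)-\max(z,x')\le x-x'$. Hence (4) and independence give

$$Ee^{sV_I}-Ee^{sV_I^{(h+1)}}\le Ee^{sV_{I_l}}\,Ee^{sV_{I_r}}-v_{I_l}v_{I_r}. \tag{12}$$

If both children have $A\le a$, then $A_I\le a^2+2wa+a^2=a$. Induction on the height finishes the proof. ∎

Inequality (12) also holds for $h=-1$. In that case the same induction gives Kraft's condition:

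$$Ee^{s(L_I-\beta)}\le\tfrac14\text{ for all }I\quad\Longrightarrow\quad Ee^{sV_I}\le\tfrac12\text{ for all }I. \tag{13}$$

We now show that a bound on expectations forces exponential tails.

**Lemma 3** *In the null case, suppose that $EV_I(\beta)\le0$ at every height. Then there is $s_*\in(0,1)$ such that*

*(a) $w_h(s_*,\beta)\le1/2$ for all $h$;*

*(b) $\sup_IEe^{sV_I(\beta)}<\infty$ for all $0<s<s_*$.*

**Proof:** Let $\psi_h(s)=\log\{2w_h(s,\beta)\}$. This function is convex and smooth on $[0,1)$, equals $\log2$ at zero, and tends to infinity as $s\uparrow1$. It is infinite for $s\ge1$. The main point is the following claim.

*If $\psi_h>0$ on $[0,\sigma]$ for some $h$ and $\sigma>0$, then $\sup_IP(V_I\ge x)\le Ce^{-\sigma x}$.*

*Choice of a slope.* There is $a>0$ such that

$$\inf_{s\ge0}\{\psi_h(s)+as\}>a\sigma .$$

If $\inf_{s\ge0}\psi_h>0$, any small $a$ will do. Otherwise $\sigma<1$ and $\psi_h'(\sigma)<0$, and we take $a=-\psi_h'(\sigma)$.

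Let $\Sigma_N$ be a sum of $N$ independent copies of $V_h^*$. Cramér's theorem (Dembo and Zeitouni 1998, Section 2.2) states that

$$N^{-1}\log P(\Sigma_N\ge-aN)\to\inf_{s\ge0}\{\log w_h(s,\beta)+as\}.$$

We can thus fix $N$ with $2^NP(\Sigma_N\ge-aN)>e^{a\sigma N}$. The law of $\Sigma_N$ is continuous, and $V_J\ge V_J^{(h)}$. By Lemma 1(b), there is $j_0$ such that any $N$ disjoint intervals $J$ of height at least $j_0$ satisfy

$$2^NP\Big(\sum_JV_J\ge-aN\Big)\ge e^{a\sigma N}.$$

*Open paths.* Fix $j\ge j_0$, $k\ge1$ and $x$, and let $I$ have height $j+kN$. Consider a descendant $J$ of height $j$. The $kN$ siblings along the path from $I$ to $J$, together with $J$, partition $I$. Group these siblings, starting from the top, into $k$ stages of $N$.

Call $J$ *open* if $V_J\ge x$ and the values of $V$ in each stage sum to at least $-aN$. If some $J$ is open, then $V_I\ge x-akN$.

Let $q=P(V_J\ge x)$, and let $q_r$ be the probability of the condition at stage $r$. Then $2^Nq_r\ge e^{a\sigma N}$, and the number $Z$ of open descendants has mean

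$$EZ=q\prod_{r=1}^k2^Nq_r .$$

Suppose that $q\ge e^{-a\sigma kN}$, so that $EZ\ge1$.

*Second moment.* Suppose the paths to $J$ and $J'$ separate during stage $r$, and discard their conditions at that stage. The common earlier conditions, the later conditions for $J$, and the later conditions for $J'$ involve disjoint sets of observations. So both are open with probability at most

$$\Big(\prod_{l<r}q_l\Big)\Big(q\prod_{l>r}q_l\Big)^2 .$$

There are at most $2^{(r-1)N}4^{(k-r+1)N}$ such ordered pairs. It follows that

$$\frac{EZ^2}{(EZ)^2}\le\frac1{EZ}+\sum_{r=1}^k\frac1{q_r^2\prod_{l<r}2^Nq_l}\le1+\frac{4^N}{1-e^{-a\sigma N}}=:C_1 .$$

Hence $P(V_I\ge x-akN)\ge P(Z>0)\ge1/C_1$. But $V_I+\beta$ is nonnegative and has mean at most $\beta$. Markov's inequality therefore forces $x-akN\le\beta C_1$.

We have shown that $x>akN+\beta C_1$ implies $q<e^{-a\sigma kN}$, for every $k$. This proves the claim at heights $j\ge j_0$. An interval $J$ of smaller height satisfies $V_J\le V_I+j_0\beta$, where $I$ is an ancestor of height $j_0$. So the claim holds at all heights.

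*Conclusion.* Each $\psi_h$ has a first zero $s_h\in(0,1)$. Otherwise the claim would hold with $\sigma=2$, which contradicts $L_I\le V_I+\beta$ and the convergence of $L_I$ in law to $\chi^2_D/2$.

The $s_h$ are nondecreasing. Let $s_*$ be their limit. For $h'\ge h$ we have $w_h(s_{h'},\beta)\le1/2$, so Fatou's lemma gives (a), and in particular $s_*<1$. For $s<s_*$, choose $h$ and $\sigma$ with $s<\sigma<s_h$. The claim then gives (b). ∎

**Proof of Theorem 1:** Lemma 1(a), condition (13) and Jensen's inequality show that $\lambda_c<\infty$, and likewise $\lambda_*<\infty$. By continuity in $\beta$, the infima defining $\lambda_c(t)$ and $\lambda_*$ are attained.

We prove (ii) first. Lemma 3, applied to Gaussian data with $m\ge D$, gives one direction of the first equivalence. Jensen's inequality gives the other.

If $\lambda<\lambda_*$, then $EV_h^*>0$ for some $h$, and so $w_h\ge1$ for all $s$. Together with the first equivalence, this proves the second.

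If $\lambda>\lambda_*$, then $V_h^*(2\lambda)\le V_h^*(2\lambda_*)-2(\lambda-\lambda_*)$. For some $s$, therefore, $w_h$ increases to a limit $\bar w<1/2$. It follows that $w_h-w_{h-1}^2\to\bar w-\bar w^2<1/4$.

Conversely, the strict inequalities of the third test persist for a slightly smaller $\lambda$. For that value $w_h<1/2$, and (12) gives

$$w_{j+1}\le w_h-w_{h-1}^2+w_j^2\le\tfrac14+w_j^2\qquad(j\ge h).$$

So $w_j\le1/2$ for all $j$, and the smaller value is at least $\lambda_*$.

For (iii), note that $w_0=e^{-s\beta}(1-s)^{-D/2}$. Its infimum over $s$ is $1$ when $\beta\le D/2$, and $e^{-\Phi_D(\beta)}$ otherwise. At $\beta=2\lambda_*$ some $s$ has $w_0<w_1\le1/2$, which gives the lower bounds. If $\Phi_D(\beta)=\log4$, some $s$ has $w_0=1/4$. The maximum of two positive numbers is less than their sum, so $w_1<w_0+w_0^2$. The third test now gives $\beta>2\lambda_*$.

For (i), suppose that $E_tV_I(\beta)\le0$ at all heights. Lemma 1(b) and Fatou's lemma give $EV_h^*(\beta)\le0$ for all $h$. Hence $\lambda_c(t)\ge\lambda_*$.

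For Gaussian data with $m<D$, the gains are still independent halves of chi-squared variables, with at most $D$ degrees of freedom. So $V_I$ at height $h$ is stochastically at most $V_h^*$, and $\lambda_c=\lambda_*$ for every $m$.

Finally, let $\lambda>\lambda_*$, and take $s$ with $\bar w<1/2$ as above. Fix $w\in(\bar w,1/2)$ and $h$ with $w_{h+1}-w_h<(1/2-w)^2$. At heights $j\le h$ we have $A_I=e_I=0$, and $v_I\to w_j$ as $m\to\infty$. At greater heights, $v_I\to w_h$ and $e_I\to w_{h+1}-w_h$.

These limits are uniform in the height and in $t\in K$, because Lemma 1(b) holds along arbitrary sequences and $K$ is compact. For large $m$, Lemma 2 applies with $j_1=0$ and gives $\lambda_c\le\lambda$. ∎

**Proof of Theorem 2:** We first pass from constant to nearly constant signals.

**Lemma 4** *If $\beta>2\lambda_c(t)$, there are $s,\eta,\delta>0$ and $C$ such that $Ee^{sV_I(\beta)}\le C$ for every $I$ and every polynomial $\bar\theta$ with $|\bar\theta-t|\le\delta$ on $I$.*

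**Proof:** Apply Lemma 3 at $\beta'=2\lambda_c(t)$. For $s<s_*$, Jensen's inequality gives

$$w_h(s,\beta)\le e^{-s(\beta-\beta')}2^{-s/s_*}.$$

Fix $s<s_*$ and $w$ such that $\sup_hw_h(s,\beta)<w<1/2$, and put $a=1/2-w$.

In the null case, if $V_I(\beta)>V_I^{(h)}(\beta)$, then an optimal partition has more than $h$ pieces. On that event $V_I(\beta)\le V_I(\beta')-h(\beta-\beta')$. By Lemma 3(b), $A_I\le Ce^{-sh(\beta-\beta')}$ uniformly in $I$. Fix $h$ so large that this bound is less than $a$ and $w_{h+1}-w_h<a^2$.

By Lemma 1(b), there is $j_1$ such that $v_I\le w$ and $e_I\le a^2$ at all heights $j\ge j_1$, provided $\delta$ and $\eta$ are small.

At height $j_1$ the number of observations is fixed. There $V_I$ and $V_I^{(h)}$ differ from their null versions by at most $|\ell_I(\bar\theta)-\ell_I(t)|+\eta|I|$. As $\delta,\eta\to0$, this tends to zero in probability, and the law of the data converges in total variation. Lemma 1(a) supplies uniform integrability. Hence $A_I\le a$ at height $j_1$ once $\delta$ and $\eta$ are small enough.

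Lemma 2 now covers all heights $j\ge j_1$. Lemma 1(a) covers the finitely many lower heights. ∎

*Part (i).* Fix $\beta\in(2\lambda_c,2\lambda_0)$. By Lemma 4 and the compactness of $K$, there are $s\in(0,1)$ and $\eta,\delta>0$ with two properties. The closed $\delta$-neighborhood $K'$ of $K$ lies in $\Theta$. And $Ee^{sV_I}\le C$ whenever $\bar\theta$ has values in $K'$ and oscillation at most $\delta$ on $I$. By Lemma 1(a), decreasing $\eta$ if necessary, we may drop the condition on the oscillation when $|I|=m$.

Let $\theta'\in PP(\mathcal P;D)$. If $\theta'$ leaves $K'$ on a piece $I$, then $\sum_{i\in I}(\theta_i'-\theta_i)^2\ge c|I|$. When $\max_I|\theta'|$ exceeds a large constant, this follows from the first inequality in (10). Otherwise the second inequality shows that $\theta'$ stays at distance $\delta/2$ or more from $K$ on a fixed fraction of $I$.

On every such piece, replace $\theta'$ by a constant in $K$. The result $\bar\theta\in PP(\mathcal P;D)$ has values in $K'$ and satisfies $\|\theta-\bar\theta\|_2^2\le C\|\theta-\theta'\|_2^2$.

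Now halve each piece a fixed number of times, stopping at size $m$. By (10), this gives a partition $\bar{\mathcal P}$ with $\#\bar{\mathcal P}\le C\#\mathcal P$, each piece of which has size $m$ or carries oscillation at most $\delta$. Put

$$W=\sup_{\mathcal Q}\ \sup_{\vartheta\in PP(\mathcal Q;D)}\left\{\ell(\vartheta)-\ell(\bar\theta)+\eta\rho(\vartheta-\bar\theta)-\beta\#\mathcal Q\right\}.$$

The common refinement of $\mathcal Q$ and $\bar{\mathcal P}$ has at most $\#\mathcal Q+\#\bar{\mathcal P}$ pieces. Therefore $W\le\sum_{I\in\bar{\mathcal P}}(V_I+\beta)$, and $\log E_{\bar\theta}e^{sW}\le C\#\mathcal P$. The entropy inequality gives

$$sE_\theta W\le KL(p_\theta,p_{\bar\theta})+\log E_{\bar\theta}e^{sW}\le C\{\|\theta-\bar\theta\|_2^2+\#\mathcal P\}.$$

Comparing the estimator with $(\mathcal P,\bar\theta)$ in (2) gives

$$\eta\rho(\hat\theta-\bar\theta)+(2\lambda-\beta)\#\hat{\mathcal P}\le W+2\lambda\#\mathcal P+1 . \tag{14}$$

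Here $2\lambda-\beta\ge(2-\beta/\lambda_0)\lambda$. Also $\rho(\hat\theta-\theta)\le2\rho(\hat\theta-\bar\theta)+2\|\bar\theta-\theta\|_2^2$. Taking expectations and using (8) proves (7).

*Part (ii), upper bound.* We use adaptive subdivision, as in DeVore and Yu (1990). By inclusion of Besov spaces we may assume that $p\le2$ and $q=\infty$. Put $\gamma=\alpha+1/2-1/p>0$.

There are piecewise polynomials $f_j$ of order $D$ on the $2^j$ equal subintervals of $[0,1]$ such that $\|f-f_j\|_p\le C\omega_D(f,2^{-j})_p\le C2^{-j\alpha}$ (DeVore and Popov 1988). Let $\Delta(I)$ be the $L_2(I)$ error of the best polynomial approximation to $f$ on such a subinterval $I$. Equivalence of norms on polynomials gives

$$\Delta(I)\le C\sum_{k\ge j}2^{k(1/p-1/2)}\|f_{k+1}-f_k\|_{L_p(I)} .$$

By the triangle inequality in $\ell_p$, or its $p$-th power version when $p<1$, it follows that $\sum_I\Delta(I)^p\le C2^{-j\gamma p}$. So the number of intervals at level $j$ with $\Delta(I)^2>\lambda/n$ is at most

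$$\min\{2^j,\ C2^{-j\gamma p}(n/\lambda)^{p/2}\}. \tag{15}$$

Since $1+\gamma p=p(\alpha+1/2)$, these numbers sum to at most $C(n/\lambda)^{1/(2\alpha+1)}$.

Starting at the root, split an interval whenever $\Delta(I)^2>\lambda/n$ and it has more than $m$ indices. Average sampling maps polynomials to polynomials of the same order. A final piece therefore has discrete squared error at most $n\Delta(I)^2\le\lambda$, unless it was stopped at size $m$. In that case a constant has error at most $Cm$. Inserting this partition in (7) gives the upper bound.

*Part (ii), lower bound.* Let $t$ be the midpoint of $K$. Let $N$ be the least power of two above $C_2(n/\lambda)^{1/(2\alpha+1)}$, where $C_2$ is large. Take

$$f(x)=t+\delta\sin(2\pi Nx),\qquad\delta=cN^{-\alpha},$$

with $c$ so small that $f\in\mathcal F$ and $\delta\le1$. Using the constant $t$ in (7) gives

$$E\#\hat{\mathcal P}\le C(n\delta^2/\lambda+1)\le N/(2D).$$

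For large $n$, the number $r=n/(2N)$ is an integer and $\theta_{i+r}-t=-(\theta_i-t)$. The mean of $|\theta_i-t|$ is $2\delta/\pi$, so $\sum_i(\theta_i-t)^2\ge4n\delta^2/\pi^2$.

Suppose that $i$ and $i+Dr$ lie in one piece of $\hat{\mathcal P}$. The $D$-th difference at $i$ with step $r$ is then zero for $\hat\theta$ and $(-2)^D(\theta_i-t)$ for $\theta$. Hence one of the errors at $i,i+r,\ldots,i+Dr$ is at least $|\theta_i-t|$ in size. At most $Dr\#\hat{\mathcal P}$ indices fail the supposition. Consequently

$$(D+1)E\rho(\hat\theta-\theta)\ge\delta^2\left(\frac{4n}{\pi^2}-Dr\,E\#\hat{\mathcal P}\right)\ge\left(\frac4{\pi^2}-\frac14\right)n\delta^2 .$$

By (8), this is the lower bound.

*Part (iii).* There are $t\in K$ and an interval size $M$ with $c_1=E_tV_I(2\lambda_0)>0$ in the null case. Let $f\equiv t$. Optimizing separately on the $n/M$ blocks of that size shows that

$$E\{\ell(\hat\theta)-\ell(t)\}\ge c_1n/M-1 .$$

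Let $\xi_i=\{y_i-b'(t)\}/\tau$, and let $d_i$ be as in (9). The $i$-th term of $\ell(\hat\theta)-\ell(t)$ is at most $|\hat\theta_i-t|\,|\xi_i|$ by convexity of $b$, and it is also at most $d_i$. It is thus at most $\min(|\hat\theta_i-t|,1)(|\xi_i|+d_i)$. The Cauchy–Schwarz inequality gives

$$c_1n/M-1\le C\{n\,E\rho(\hat\theta-t)\}^{1/2}. \tag{16}$$

Together with (8), this completes the proof. ∎

**Proof of Corollary 1:** Let $\lambda>\lambda_*$. By Theorem 1(i), there is a fixed minimum size $m_0$ for which $\lambda>\lambda_c$. Increasing $m$ only decreases $W$, and $\bar{\mathcal P}$ was used only to bound $W$, so it may still be formed with minimum size $m_0$. Hence (7) holds with one constant for all $m\ge m_0$.

In the approximation argument, where $p\le2$, bound (15) shows that the pieces stopped at size $m$ contribute at most $Cm^{1+\gamma p}n^{1-\alpha p}$. Since $\gamma>0$ implies $1-\alpha p<1/(2\alpha+1)$, this is negligible when $m=n^{o(1)}$.

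If $\lambda<\lambda_*$, choose $h$ with $EV_h^*(2\lambda)>0$. By Lemma 1(b) and Fatou's lemma, (16) holds for large $n$ with $M=2^hm$ and a fixed $c_1>0$. Hence $R_n\ge c/m^2$. ∎

**Proof of Theorem 3:** Take $s\in(0,1)$ with $w_h=w_h(s,2\lambda_*)\le1/2$ for all $h$. In the definition of $L_J$, replace $\eta\rho(u)$ by $\varepsilon\|u\|_2^2/\{2\tau(1+\varepsilon)\}$. For Gaussian data this multiplies the null gain by $1+\varepsilon$, whatever the polynomial $\bar\theta$.

Use the penalty $\beta=2\lambda_*-2\varepsilon$, and let $w_h+B_h$ be the resulting exponential moment at height $h$ when $m\ge D$. For $m<D$ the moment is no larger. The formula for $w_0$ gives $0\le B_0\le C\varepsilon$ for small $\varepsilon$. By (4),

$$B_{h+1}\le B_0+(w_h+B_h)^2-w_h^2\le B_0+B_h+B_h^2 .$$

Induction gives $B_h\le2(h+1)B_0$ as long as $4h^2B_0\le1$. The moments are thus uniformly bounded at heights up to $h_0=\lfloor c/\sqrt\varepsilon\rfloor$.

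Take the approximation from Theorem 2(ii) with $\lambda=1$. Refine its partition until all heights are at most $h_0$, which adds at most $n2^{-h_0}$ pieces. The argument leading to (14) now applies with $\bar\theta=\theta'$ and $\bar{\mathcal P}=\mathcal P$. For $\lambda_*-\varepsilon\le\lambda\le\lambda_*$ it yields

$$\sup_{\mathcal F}R_n\le C\varepsilon^{-1}\left\{n^{-2\alpha/(2\alpha+1)}+2^{-h_0}\right\},$$

with $C$ independent of $\varepsilon$ and $n$. Taking $\varepsilon$ to be a small multiple of $1/\log^2n$ proves the first assertion. Letting $n\to\infty$ with $\varepsilon$ fixed proves the second. ∎
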